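# Online Triplet Learning is Provably a Signed Laplacian Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning infers the geometry of $n$ objects from statements of the form "$u$ is closer to $v$ than to $w$". When the compared distances differ by a factor $1+\alpha$, the sample complexity of the Euclidean problem does not depend on the dimension, and it was recently determined. Less is known when the comparisons arrive in adversarial order. The mistake bounds that follow from existing tools are not tight, and the efficient ones become quadratic in $n$ when the distances span many scales.

We settle the optimal mistake bound for every $\alpha\in(0,1]$ and every $\ell_p$ with $1\le p\le2$. For $\alpha\ge n^{-1/2}$ it is $\Theta(n/\alpha^2+n\log n)$. We also give a deterministic polynomial-time learner that is optimal up to logarithmic factors in this range. For fixed $p>2$ and fixed $\alpha$, the same learner makes $n^{1+o(1)}$ mistakes. No bound depends on the dimension, the range of the distances, or the number of negatives. The proofs build on a known link between ranking losses and signed graph Laplacians, which we extend from normalized embeddings to arbitrary ones.

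## 1 Introduction

A recommender repeatedly guesses which of several items a user will prefer, and then observes the choice. A common model places users and items in a normed space, where each user prefers the nearest item. Alon et al. [1] studied how many i.i.d. comparisons are needed to learn such a model. For Euclidean distances separated by a factor $1+\alpha$, they proved an upper bound of $\tilde O(n/\alpha^2)$, and Arvanitakis et al. [2] recently found the optimal VC dimension. These results do not control the errors of a learner whose queries are adversarial. *How many mistakes are unavoidable in that setting? Can an efficient learner come close?* To our knowledge, both questions have been open.

Our starting point is an idea of Yang, Zhang, Guo and Huang [20]. For unit-norm embeddings, they relate the ranking loss of a recommender to the single-view contrastive loss COLES [21]. The latter is the Laplacian form of a positive graph minus a multiple of that of a negative graph. It is linear in the Gram matrix of the embedding, which makes it suitable for online learning.

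The obstacle is normalization. A relative margin is meaningful at every scale, and even a hidden ordering of $n$ items needs $\Omega(n)$ scales when $\alpha$ is constant. We overcome this obstacle and show:

***Every $\ell_p$ ranking with a relative margin is represented, with an additive margin, by a signed Laplacian loss on $4n$ normalized embeddings.***

Our contributions are the following.

- For $1\le p\le2$ and all $\alpha\in(0,1]$, we prove that the optimal mistake bound is
$$\Theta\Big(n\log n+n^2\log\big(1+\min\{n,\tfrac1{n\alpha^2}\}\big)\Big).$$
- For $1\le p\le2$, we give a polynomial-time learner with $\tilde O(n/\alpha^2)$ mistakes. It maintains one signed graph and predicts by effective resistance.
- For fixed $p>2$ and fixed $\alpha$, the same learner makes $n^{1+o(1)}$ mistakes. This also gives a polynomial-time PAC learner with almost linear sample size.

**Outline.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 contains the learner and the main theorems. Section 5 discusses consequences and limits. The longer proofs are in Appendix A.

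## 2 Related Work

**Contrastive learning with margin.** The bounds of [1, 2] concern i.i.d. samples. Two special cases have been studied online: total orders [9] and hierarchical trees [3], both with mistake bounds of order $n\log n$.

Bounds for our problem can be assembled from the metric sketches of Indyk and Wagner [12]. Let $\Phi$ be the ratio of the largest distance to the smallest. Halving over their Euclidean sketches gives $O(\alpha^{-2}n\log n+n\log\log\Phi)$ mistakes. Projecting first to $O(\alpha^{-2})$ dimensions, in the spirit of [8], gives $O((n/\alpha^2+n\log n)\log(2/\alpha)+n\log\log\Phi)$. For fixed $p>2$ and $\alpha$, the dimension reduction of [17] gives $n^{1+o(1)}+O(n\log\log\Phi)$. All of these learners enumerate exponentially many hypotheses.

**Online matrix learning.** Log-determinant updates were used for metric learning in [7] and for online semidefinite prediction in [5, 15]. Mistake and regret bounds in terms of factorization norms appear in [10, 11, 15], and [10] treats orderings through triangular matrices. Our Lemma 4.2 is a scale-invariant variant of this line of work. Applied directly to our problem, these methods pay a power of $\log\Phi$, and $\log\Phi$ can be linear in $n$. Our main work is to remove this dependence.

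**Metric tools.** We adapt the pivot hierarchy of Thorup and Zwick [19] and the least-element lists of Cohen [6]. We also use the random partitions of Mendel and Naor [16]. Handling $\ell_p$ distances relative to a nearby center is related to the data-dependent sketches of [4].

## 3 Preliminaries

Let $V$ be a set of $n\ge4$ objects, $\alpha\in(0,1]$ and $p\in[1,\infty)$. For symmetric matrices, write $\langle A,B\rangle=\mathrm{Tr}(AB)$. The positive constants $c_p,C_p$ depend only on $p$ and may change between occurrences. Balls $B(u,t)$ are closed.

### 3.1 Online contrastive learning

In each round, the learner receives an anchor $u$ and a set of at least two other objects. It guesses which candidate is nearest to $u$, and then sees the answer. The learner knows $n$, $p$ and $\alpha$.

For upper bounds, it suffices to treat two candidates. Given a deterministic learner for that case, predict the candidate that it currently prefers to all others, or any candidate if there is none. If the guess is wrong, the true answer $v$ is not preferred to some $w$. Feed that one comparison to the learner. Each mistake of the new learner is then a mistake of the old one.

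### 3.2 Signed Laplacian losses

Let $L_{xy}$ be the Laplacian of the single edge $\{x,y\}$. If $E$ has rows $e_x$, then $\langle L_{xy},EE^T\rangle=\|e_x-e_y\|_2^2$. For unit rows this equals $2-2e_x^Te_y$. The COLES loss of a positive graph and a negative graph is
$$\mathrm{Tr}(E^TL^+E)-\beta\,\mathrm{Tr}(E^TL^-E)=\langle L^+-\beta L^-,EE^T\rangle .$$
We take from [20] this way of reading a ranking. We do not need their inequalities.

### 3.3 Standard tools

The factorization norm $\gamma_2(F)$ is the minimum of $\max_u\|a_u\|_2\max_v\|b_v\|_2$ over all representations $F(u,v)=a_u^Tb_v$. It is a norm, and it is submultiplicative under entrywise products. For a block-diagonal matrix, it equals the largest norm of a block.

**Fact 3.1 (Schoenberg [18]).** For $1\le p\le2$ and $t>0$, the kernel $\exp(-t\|x-y\|_p^p)$ is positive semidefinite.

**Fact 3.2 (Mendel and Naor [16]).** For every $\Delta>0$, an $n$-point metric space has a random partition into clusters of diameter at most $\Delta$ with the following property. For each $u$ and $0<s\le\Delta/8$, the ball $B(u,s)$ lies in one cluster with probability at least $n^{-16s/\Delta}$.

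**Fact 3.3 (Intervals).** Given at most $n^2$ real intervals $I$, there are vectors $\chi(I)$ and $\varphi(t)$, $t\in\mathbb R$, of squared norm $O(\log n)$ with $\varphi(t)^T\chi(I)=\mathbf 1[t\in I]$.

To see this, build a balanced binary tree whose leaves are the endpoints and the open gaps between and around them. Let $\varphi(t)$ mark the path from the leaf of $t$ to the root. Let $\chi(I)$ mark the roots of the maximal subtrees inside $I$.

**Fact 3.4 (Weighted majority [14]).** Weight a family of experts by a probability measure $\nu$. Follow the weighted vote, and after each mistake halve the weights of the wrong experts. Suppose the vote errs in $M$ rounds, and the experts in a set $\mathcal G$ err in $m$ of these rounds on average. Then
$$0.4M\le m+\log_2(1/\nu(\mathcal G)).$$

Indeed, the final weight is at most $(3/4)^M$, and by Jensen's inequality it is at least $\nu(\mathcal G)2^{-m}$.

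## 4 Theoretical Analysis

We make one assumption on the data.

**Assumption 4.1.** There is a map $f:V\to\mathbb R^d$, for some $d$, whose distances $\rho(u,v)=\|f(u)-f(v)\|_p$ satisfy
$$\rho(u,w)>(1+\alpha)\rho(u,v)\tag{1}$$
in every round, where $v$ is the answer and $w$ is any other candidate.

We call a triple $(u,v,w)$ of distinct objects satisfying (1) *separated*. There are finitely many such strict inequalities, so in the upper bounds we may perturb $f$ to be injective.

### 4.1 Learning a signed Laplacian

We first consider an abstract game. Each round shows two nonzero positive semidefinite matrices. The learner guesses which one is positive, and they are then labeled $L^+$ and $L^-$.

> **Algorithm 1: The signed Laplacian learner**
>
> **Require:** $P_0\succ0$ and $\beta\in[1/2,1)$. Set $P=P_0$. In each round:
>
> 1. Guess the matrix with the smaller score $s(L)=\langle L,P^{-1}-P_0^{-1}\rangle$, breaking ties by a fixed rule.
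> 2. If the guess is right, go to the next round.
> 3. Let $Z=\max_\pm\langle L^\pm,P^{-1}\rangle+\max_\pm\langle L^\pm,P_0^{-1}\rangle$.
> 4. Let $\theta$ be the power of two with $(1-\beta)/8<\theta Z\le(1-\beta)/4$.
> 5. Set $P\leftarrow P+\theta(L^+-\beta L^-)$.

Thus $P-P_0$ is the COLES matrix of the weighted past mistakes.

**Lemma 4.2.** *The matrix $P$ always stays positive definite. Suppose that some $X\succeq0$ satisfies, in every round,*
$$\langle L^+,X\rangle\le\beta^2\langle L^-,X\rangle,\qquad 4\max_\pm\langle L^\pm,P_0^{-1}\rangle\le\langle L^-,X\rangle.\tag{2}$$
*Then Algorithm 1 makes at most $16\langle P_0,X\rangle/(1-\beta)^2$ mistakes.*

*Proof.* Consider a mistake, and let $A=P^{-1/2}(L^+-\beta L^-)P^{-1/2}$. This is a difference of two positive semidefinite matrices of trace at most $Z$. Hence $\|\theta A\|_{\rm op}\le1/8$ and $\|A\|_F^2\le2Z^2$. In particular, the new $P$ is positive definite.

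Put $Y=X+P_0^{-1}$ and
$$\Psi(P)=\mathrm{Tr}(PY-I)-\ln\det(PY).$$
We have $\Psi\ge0$, since $z-1-\ln z\ge0$ for $z>0$. We also have $\Psi(P_0)\le\langle P_0,X\rangle$.

Write $x_\pm=\langle L^\pm,X\rangle$ and $s_\pm=s(L^\pm)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the update changes $\Psi$ by at most
$$\theta\big[(x_+-\beta x_-)-(s_+-\beta s_-)\big]+2\theta^2Z^2 .$$
Let $q=\max_\pm\langle L^\pm,P_0^{-1}\rangle$. By (2),
$$x_+-\beta x_-\le-\beta(1-\beta)x_-\le-2(1-\beta)q.$$
A mistake means that $s_+\ge s_-$, so
$$s_+-\beta s_-\ge(1-\beta)\max_\pm s_\pm\ge(1-\beta)(Z-2q).$$
The change in $\Psi$ is therefore at most $-(1-\beta)\theta Z+2\theta^2Z^2\le-(1-\beta)^2/16$. ∎

### 4.2 The optimal mistake bound

Lemma 4.2 asks for an initial graph with small energy $\langle P_0,X\rangle$ and small effective resistances. The next lemma shows that such a graph can be described by $O(n\log n)$ bits. In this subsection, matrices act on the vectors in $\mathbb R^V$ with zero sum.

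**Lemma 4.3.** *There is a family $\mathcal P$ of $2^{O(n\log n)}$ Laplacians of connected weighted graphs, depending only on $n$, with the following property. For $1\le p\le2$ and every injective $f$, there are $P_0\in\mathcal P$ and $X\succeq0$ with $\langle P_0,X\rangle\le25600\,n$ such that (2) holds for every separated triple $(u,v,w)$. Here $L^+=L_{uv}$, $L^-=L_{uw}$ and $\beta=1-\alpha/1400$.*

Finding $P_0$ and running Algorithm 1 have additive costs. This leads to our first main theorem. The proofs are in Appendices A.1 and A.2.

**Theorem 4.4.** *For $1\le p\le2$, the optimal mistake bound under Assumption 4.1 is*
$$\Theta\Big(n\log n+n^2\log\big(1+\min\{n,\tfrac1{n\alpha^2}\}\big)\Big),$$
*with absolute constants. For $\alpha\ge n^{-1/2}$, this is $\Theta(n/\alpha^2+n\log n)$. The upper bound is deterministic. The lower bound holds in expectation for randomized learners, with two candidates per round.*

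### 4.3 The reduction to normalized embeddings

An efficient learner cannot enumerate $\mathcal P$. We instead change the representation so that $P_0=I$ works for every $f$. The first ingredient is a bound at a single scale, proved in Appendix A.3.

**Lemma 4.5.** *Let $k_r(u,v)=\exp(-(\rho(u,v)/r)^p)$. For all $r>0$ and $\delta\in(0,1/2)$, there is a matrix $K_r$ within $\delta$ of $k_r$ in every entry such that $\gamma_2(K_r)\le1$ if $p\le2$, and*
$$\gamma_2(K_r)\le\exp\Big(C_p(\ln n)^{p/(p+1)}\ln^2\frac{\ln n}{\delta}\Big)\quad\text{if }p>2.$$

Inner products between anchors and items cannot combine all the scales by themselves. If the anchor is at $0$ and the items are at $3,9,27,\dots$, some two consecutive items have scores within $O(1/n)$ of each other. We therefore add an edge between the two items.

Take four copies $x_1,\dots,x_4$ of each $x\in V$, and define
$$L_{uvw}=L_{u_1v_2}+L_{v_3w_4}.$$
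Set $\lambda=\ln(2\ln n/\alpha)$. Let $\kappa=1$ for $p\le2$, and $\kappa=\exp(C_p\lambda^2(\ln n)^{p/(p+1)})$ for $p>2$.

**Theorem 4.6.** *For every injective $f$, there is a matrix $E$ with $4n$ unit rows such that every separated triple satisfies*
$$\mathrm{Tr}(E^TL_{uvw}E)-\mathrm{Tr}(E^TL_{uwv}E)\le-\gamma,\qquad\gamma=\frac{c_p\,\alpha}{\kappa\lambda\ln^2n}.$$

The proof is in Appendix A.4. Each anchor has only a few scales at which it must make its own comparisons, and the first edge handles those. At every other scale, the anchor almost coincides with a point that the two items can identify without it. The second edge handles those scales.

Our second main theorem follows.

**Theorem 4.7.** *Under Assumption 4.1, a deterministic learner makes at most*
$$M=C_p\,\kappa^2\lambda^2\,\frac{n\ln^4n}{\alpha^2}$$
*mistakes. It uses $O(1)$ arithmetic operations per comparison and $O(n^2)$ per update, on numbers with $\mathrm{poly}(M)$ bits. Thus $M=\tilde O(n/\alpha^2)$ for $1\le p\le2$, and $M=n^{1+o(1)}$ for fixed $p>2$ and fixed $\alpha$.*

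*Proof.* Run Algorithm 1 with $P_0=I$ on the pairs $\{L_{uvw},L_{uwv}\}$. We may assume $\gamma\le1$. Let $1-\beta$ be the power of two in $(\gamma/96,\gamma/48]$, and take $X=EE^T+4I$.

Both Laplacians have trace $4$, so $16\le x_-\le24$ and
$$x_+\le x_--\gamma\le(1-\gamma/24)\,x_-\le\beta^2x_-.$$
Hence (2) holds. Since $\mathrm{Tr}\,X=20n$, Lemma 4.2 gives $O(n/\gamma^2)$ mistakes.

A score reads $O(1)$ entries of $P^{-1}$. An update consists of four rank-one changes, which we apply to $P^{-1}$ with the positive ones first. The new $P$ lies between $7P/8$ and $9P/8$, so $4\le Z\le2^{O(M)}$ throughout. The entries of $P$ are therefore dyadic rationals with $O(M)$ bits, and those of $P^{-1}$ have polynomial size. ∎

## 5 Consequences and Limits

**Efficient PAC learning.** Littlestone's conversion [13] turns an efficient learner with mistake bound $M$ into an efficient PAC learner. It reaches error $\epsilon$ with probability $1-\delta$ from $O((M+\log(1/\delta))/\epsilon)$ examples. For fixed $p$, $\alpha$, $\epsilon$ and $\delta$, separated $\ell_p$ comparisons are therefore learnable in polynomial time from $n^{1+o(1)}$ examples, with any number of negatives. The output is a predictor and need not be an $\ell_p$ embedding.

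**Finite $p$ is necessary.** Any assignment of distances in $\{1,2\}$ is a metric and embeds in $\ell_\infty$. For $\alpha<1$, each of $\Omega(n)$ users can then choose freely within each of $\Omega(n)$ disjoint pairs of items. This forces $\Omega(n^2)$ mistakes.

**What is not settled.** The learner of Theorem 4.4 is not efficient, and we do not know whether the extra logarithms in Theorem 4.7 are necessary in polynomial time. For $p>2$, we determine the exponent of $n$, but not the lower-order factor or the dependence on $\alpha$.

## 6 Conclusion

Reading a ranking as a positive Laplacian minus a negative one gives an online learner for distance comparisons. With a sparse initial graph, it yields the optimal mistake bound in $\ell_p$ for $1\le p\le2$. With one extra edge between the compared items, it runs in polynomial time and makes an almost linear number of mistakes for every fixed finite $p$ and fixed margin.

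## A Proofs

### A.1 Proof of Lemma 4.3

**Bounding the range.** Let $D=\rho^p$. Let $t_1<\dots<t_m$ be the powers of $4$ for which some value of $D$ lies in $[t_j,4t_j)$, so that $m\le n^2$. Define
$$\sigma(u,v)^2=\sum_{i=1}^m2^i\big(1-e^{-D(u,v)/t_i}\big).$$
By Fact 3.1, $\sigma$ is a Euclidean metric. Let $X$ be its centered Gram matrix, so that $\langle L_{uv},X\rangle=\sigma(u,v)^2$. If $D(u,w)\in[t_j,4t_j)$, then
$$1\le\sigma(u,w)^2\le\sum_{i\le j}2^i+\sum_{i>j}2^i\,4^{1+j-i}\le6\cdot2^j.$$
Each summand is increasing in $D$. For a separated triple, the $j$-th summand alone gives
$$\sigma(u,w)^2-\sigma(u,v)^2\ge2^je^{-4}\frac\alpha2\ge\frac{\alpha}{700}\,\sigma(u,w)^2 .$$
This proves the first condition in (2).

**Building the graph.** Start with $V_0=V$. If $|V_j|\le100$, link all pairs in $V_j$ and stop. Otherwise, for $x\in V_j$, let $S(x)$ consist of the $100$ points of $V_j$ nearest to $x$ under $\sigma$, including $x$. Let $r(x)$ be the largest distance from $x$ to a point of $S(x)$.

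Scan $V_j$ in nondecreasing order of $r$. If $S(x)$ is disjoint from the sets of all points accepted so far, accept $x$ into $V_{j+1}$ and put $\pi(x)=x$. Otherwise, let $\pi(x)$ be an accepted point whose set meets $S(x)$. Then
$$|V_{j+1}|\le|V_j|/100,\qquad\sigma(x,\pi(x))\le2r(x).$$

The links of level $j$ join each $x\in V_j$ to the other points of $S(x)\cup\{\pi(x)\}$. Every level has at most $100|V_j|$ links. Give a link $\{x,y\}$ of level $j$ a weight that is a power of two in $[64,128)\cdot50^j/\sigma(x,y)^2$. The Laplacian $P_0$ of all links satisfies
$$\langle P_0,X\rangle\le\sum_{j\ge0}100\,n\cdot100^{-j}\cdot128\cdot50^j=25600\,n.$$

**Bounding the resistances.** Start from a pair $(u,v)$ at level $0$. If the current points $x,y$ are equal, or linked at the current level, stop. Otherwise $r(x),r(y)\le\sigma(x,y)$. In that case move to $(\pi(x),\pi(y))$, whose distance is at most $5\sigma(x,y)$.

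This produces a walk from $u$ to $v$ with at most two links of each level $j$, each of length at most $2\cdot5^j\sigma(u,v)$. In particular, the graph is connected. Effective resistance is at most the resistance of a walk, so
$$\langle L_{uv},P_0^{-1}\rangle\le\sum_{j\ge0}\frac{8\cdot25^j\,\sigma(u,v)^2}{64\cdot50^j}=\frac{\sigma(u,v)^2}{4}.$$
This holds for all pairs, and so it proves the second condition in (2).

Finally, there are $O(n)$ links. Each is described by two endpoints and an integer exponent of absolute value $O(n^2)$. Let $\mathcal P$ consist of all connected graphs with such a description. ∎

### A.2 Proof of Theorem 4.4

**Upper bound for $\alpha\ge n^{-1/2}$.** Run one copy of Algorithm 1 for each $P_0\in\mathcal P$. By Lemmas 4.2 and 4.3, some copy makes $O(n/\alpha^2)$ mistakes. Fact 3.4 gives $O(n/\alpha^2+n\log n)$ mistakes for the vote.

**Upper bound for $\alpha<n^{-1/2}$.** The symmetric matrices on the zero-sum vectors form a space of dimension $N=n(n-1)/2$. Let $\mathcal K$ be its trace-norm ball of radius $25601\,n$. An expert is a pair $(P_0,U)\in\mathcal P\times\mathcal K$, and $\nu$ is uniform. The expert chooses the candidate $v$ with the smaller value of $\langle P_0^{-1/2}L_{uv}P_0^{-1/2},U\rangle$.

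Take $P_0,X,\beta$ from Lemma 4.3, and put $\tilde X=P_0^{1/2}XP_0^{1/2}$. Let $\mathcal G$ consist of the pairs $(P_0,\tilde X+\Xi)$ with
$$\|\Xi\|_F\le\tau:=(1-\beta)\sqrt N/2.$$
These are experts, because $\Xi$ has trace norm at most $\tau\sqrt n\le n$.

For a separated triple, put $A=P_0^{-1/2}(L^--L^+)P_0^{-1/2}$. By (2), we have $\|A\|_F\le x_-/2$ and $\langle A,\tilde X\rangle\ge(1-\beta)x_-$. For uniform $\Xi$,
$$\mathbb E\langle A,\Xi\rangle^2\le\|A\|_F^2\,\tau^2/N\le(1-\beta)^2x_-^2/16.$$
By Chebyshev's inequality, at most a $1/16$ fraction of $\mathcal G$ errs in any round. Fact 3.4 then gives $M=O(\log(1/\nu(\mathcal G)))$.

Let $G$ be a standard Gaussian element of the space. By Urysohn's inequality, the volume of $\mathcal K$ is at most that of a Frobenius ball of radius
$$25601\,n\cdot\mathbb E\|G\|_{\rm op}/\mathbb E\|G\|_F=O(\sqrt n).$$
Hence $\nu(\mathcal G)\ge|\mathcal P|^{-1}(c\alpha\sqrt n)^N$ for an absolute $c>0$. This gives $M=O(n^2\log(1+1/(n\alpha^2)))$.

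Alternatively, one can run Halving over all ways of giving each anchor a ranking of $V$. This makes $O(n^2\log n)$ mistakes. We use the better of the two learners.

**First lower bound.** Let $b$ be the power of two in $(n/4,n/2]$. On the real line, put an anchor at $0$ and references at $9^j$ for $1\le j<b$. Put each of the other $n-b$ objects at $3\cdot9^j$, with $j$ independent and uniform in $\{0,\dots,b-1\}$.

Locate each of these objects by binary search against the references. The compared distances always differ by a factor of at least $3$, and each answer is a fair coin given the past. So every learner makes $\frac12(n-b)\log_2b=\Omega(n\log n)$ mistakes in expectation. This holds for every $p$.

**Second lower bound.** Let $k=\min\{\lfloor n/3\rfloor,\lfloor(34\alpha)^{-2}\rfloor\}$. If $k<2$, the first bound already suffices. Otherwise, let $b\ge2$ be the largest power of two not exceeding $\min\{k,1/(17\alpha\sqrt k)\}$. Put $h=1/(b\sqrt{2k})$.

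Place $k$ items and $b-1$ references at the standard basis vectors of $\mathbb R^{k+b-1}$. Each of $\lfloor n/3\rfloor$ users is placed at its own point $-z$. The coordinate of $z$ for reference $j$ is $jh$. The coordinate for each item is $(j+\frac12)h$, with $j$ independent and uniform in $\{0,\dots,b-1\}$. Any remaining objects are unused.

We have $\|z\|_2\le1$. The squared Euclidean distance from the user to basis vector $i$ is $1+\|z\|_2^2+2z_i\le4$. The squared distances to an item and to a reference thus differ by a factor of at least
$$1+h/4>1+3\alpha\ge(1+\alpha)^2.$$
These strict inequalities transfer to $\ell_p$, which contains almost isometric copies of every finite-dimensional Euclidean space by Dvoretzky's theorem.

Binary search for each user and item forces $\Omega(nk\log b)$ expected mistakes. If $k=\lfloor(34\alpha)^{-2}\rfloor$, this is $\Omega(n/\alpha^2)$, and $n/\alpha^2\ge n^2\ln(1+1/(n\alpha^2))$. Otherwise $k=\lfloor n/3\rfloor$, and $\log b=\Omega(\log(1+\min\{n,1/(n\alpha^2)\}))$. In both cases we obtain the second term of the theorem. ∎

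### A.3 Proof of Lemma 4.5

For $p\le2$, the matrix $k_r$ is positive semidefinite with unit diagonal, so we take $K_r=k_r$. Let $p>2$, and rescale so that $r=1$. Put
$$s=(\ln(2/\delta))^{1/p},\qquad\Delta=8s(\ln n)^{1/(p+1)}.$$

**One cluster.** Let $S\subseteq V$ have diameter at most $\Delta$. Translate so that $\|f(u)\|_p\le\Delta$ on $S$. For $\eta\in(0,1/2)$, round each nonzero coordinate toward zero to a value $\pm(1+\eta)^j$ with $j\in\mathbb Z$. Call the result $\tilde f$. This changes $\rho^p$ by at most $C_p\eta\Delta^p$.

For rounded values $x,y$, let $g(x,y)=|x-y|^p-|x|^p-|y|^p$. Write $x\sim y$ if both are nonzero and $\eta\le|x/y|\le1/\eta$. If $x\not\sim y$, then $|g(x,y)|\le C_p\eta(|x|^p+|y|^p)$.

Using orthonormal vectors $\mathbf i_x$, set
$$a(x)=|x|^{p/2}\,\mathbf i_x,\qquad b(y)=\sum_{x\sim y}g(x,y)\,|x|^{-p/2}\,\mathbf i_x .$$
Then $a(x)^Tb(y)=g(x,y)\mathbf 1[x\sim y]$. The sum has $O(\eta^{-2})$ terms, each with coefficient at most $C_p\eta^{-p/2}|y|^{p/2}$ in absolute value.

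Concatenate these vectors over the coordinates to obtain $a_u$ and $b_v$. They satisfy $\|a_u\|_2^2\le\Delta^p$ and $\|b_v\|_2^2\le C_p\eta^{-p-2}\Delta^p$. Define
$$T(u,v)=\|\tilde f(u)\|_p^p+\|\tilde f(v)\|_p^p+a_u^Tb_v.$$
With $\eta=c_p\delta/\Delta^p$, we get $|T-\rho^p|\le\delta/8$ on $S\times S$ and $\gamma_2(T)\le(\Delta/\delta)^{C_p}$.

Let $m=\lceil e^2(\Delta^p+1)+\ln(4/\delta)\rceil$. Using entrywise powers, put $K_S=\sum_{j=0}^m(-T)^j/j!$. The entries of $T$ lie in $[-1,\Delta^p+1]$, so the Taylor remainder is at most $e^{-m}\le\delta/4$. Also $|e^{-T}-k_1|\le\delta/4$ entrywise. Therefore
$$|K_S-k_1|\le\delta/2\ \text{ on }S\times S,\qquad\gamma_2(K_S)\le e\,(\Delta/\delta)^{C_pm}.$$

**All pairs.** Take the partition of Fact 3.2, and let $S(u)$ be the cluster of $u$. Define
$$K_1(u,v)=\mathbb E\big[\mathbf 1[v\in S(u)]\,K_{S(u)}(u,v)\ \big|\ B(u,s)\subseteq S(u)\big].$$
Under this conditioning, $v\notin S(u)$ implies $k_1(u,v)\le\delta/2$. Hence $|K_1-k_1|\le\delta$ everywhere.

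The matrix $K_1$ is an average of block-diagonal matrices whose rows have been multiplied by factors in $[0,n^{16s/\Delta}]$. It follows that
$$\ln\gamma_2(K_1)\le2(\ln n)^{p/(p+1)}+1+C_pm\ln(\Delta/\delta).$$
Since $m\le C_p(\ln n)^{p/(p+1)}\ln(2/\delta)$, the claimed bound follows. ∎

### A.4 Proof of Theorem 4.6

**Records.** Given an order on $V$, call $c$ a *record* of $u$ if it is strictly closer to $u$ than every earlier point. Under a uniformly random order, the number $J$ of records of $u$ is dominated by a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$. Thus $\mathbb E\,2^J\le n+1$. By Markov's inequality and a union bound, some order gives every point at most $R=2\log_2(n+1)$ records. Fix such an order.

Let $c(u,t)$ be the earliest point of $B(u,t)$. It is a record of $u$. For each $c$, the set $\{t:c(u,t)=c\}$ is an interval.

Put
$$\mu=\tfrac12\alpha e^{-2^p},\qquad\varepsilon=(c_p\alpha/\ln n)^2,\qquad W=2\log_2(1/\varepsilon)+1\le C_p\lambda.$$
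We choose $c_p$ small enough that $\varepsilon\le\alpha/24$ and $4p\varepsilon RW\le\mu/8$.

**Active scales.** A *scale* is a number $r=2^j$ with $j\in\mathbb Z$. It is *calm* for $u$ if $c(u,\varepsilon r)=c(u,r/\varepsilon)$, and this common point is then its *center*. Otherwise it is *active*. Let $\mathcal A(u)$ be the set of active scales of $u$.

If $r$ is active, the distance from $u$ to one of its records lies in the window $[\varepsilon r,r/\varepsilon]$. A given number lies in at most $W$ windows, so $|\mathcal A(u)|\le RW$.

Write $c_{u,r}=c(u,r/(2\varepsilon))$. For each $c$, at most $2W$ active scales have $c_{u,r}=c$. Indeed, the window of such a scale meets the interval $\{t:c(u,t)=c\}$ without lying inside it, so it contains one of the two endpoints.

**The edge from anchor to item.** Define
$$F^\circ(u,v)=\sum_{r\in\mathcal A(u)}k_r(u,v).$$
For fixed $u$, this is a nonincreasing function of $\rho(u,v)$.

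Take $K_r$ from Lemma 4.5 with $\delta=\varepsilon$, so that $\gamma_2(K_r)\le\kappa$. Let $I_{v,c}$ be the interval $\{t>0:c(v,\varepsilon t)=c(v,t/\varepsilon)=c\}$, which is empty unless $c$ is a record of $v$. We approximate $F^\circ$ by $F=F_1+F_2$, where
$$F_1(u,v)=\sum_{r\in\mathcal A(u)\cap\mathcal A(v)}K_r(u,v),\qquad F_2(u,v)=\sum_{r\in\mathcal A(u)}k_r(u,c_{u,r})\,\mathbf 1[r\in I_{v,c_{u,r}}].$$

Consider the error contributed by one scale $r\in\mathcal A(u)$.

- If $r$ is active for $v$, the error is at most $\varepsilon$.
- If $r$ is calm for $v$ with center $c_{u,r}$, then $\rho(v,c_{u,r})\le\varepsilon r$. The function $e^{-t^p}$ is $p$-Lipschitz on $t\ge0$, so the error is at most $p\varepsilon$.
- If $r$ is calm for $v$ with another center, then $\rho(u,v)>r/(4\varepsilon)$. Otherwise we would have $B(v,\varepsilon r)\subseteq B(u,r/(2\varepsilon))\subseteq B(v,r/\varepsilon)$, which forces that center to be $c_{u,r}$. So the error is $k_r(u,v)\le4\varepsilon$.

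Summing over the active scales gives
$$|F-F^\circ|\le4p\varepsilon RW\le\mu/8.\tag{3}$$

To factor $F_1$, use one orthogonal block for each scale, and let each point keep only its active blocks. This gives $\gamma_2(F_1)\le\kappa RW$.

To factor $F_2$, apply Fact 3.3 to the intervals $I_{v,c}$. With orthonormal vectors $\mathbf i_c$, take
$$a_u=\sum_{r\in\mathcal A(u)}k_r(u,c_{u,r})\,\mathbf i_{c_{u,r}}\otimes\varphi(r),\qquad b_v=\sum_{c\text{ a record of }v}\mathbf i_c\otimes\chi(I_{v,c}).$$
The vector $a_u$ has at most $R$ nonzero blocks, each a sum of at most $2W$ terms. Hence $\|a_u\|_2^2=O(RW^2\log n)$ and $\|b_v\|_2^2=O(R\log n)$. Altogether,
$$\gamma_2(F)\le C_p\,\kappa\lambda\ln^2n.\tag{4}$$

**The edge between items.** Say that $c$ *dominates* $v$ if $c=c(v,\rho(v,c)/(4\varepsilon))$. Such a point is a record of $v$. Let $H(v,w)$ count the points $c$ that dominate both $v$ and $w$ and satisfy
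$$\rho(c,w)>(1+\alpha/2)\,\rho(c,v).\tag{5}$$
Condition (5) says that $\rho(c,w)$ lies in an interval determined by $c$ and $v$. Fact 3.3, with one block for each $c$, gives $\gamma_2(H)=O(R\log n)$.

We claim that
$$H(v,w)+H(w,v)\le1.\tag{6}$$
No point is counted in both terms. Suppose that $c$ is counted in one of them, and put $D=\max\{\rho(c,v),\rho(c,w)\}$. The triangle inequality gives $\rho(v,w)>\alpha D/3$.

If a later point $c'$ dominated $v$, then $c$ would lie outside $B(v,\rho(v,c')/(4\varepsilon))$, and so $\rho(v,c')<4\varepsilon D$. If $c'$ also dominated $w$, we would get $\rho(v,w)<8\varepsilon D\le\alpha D/3$, a contradiction. Thus only the last point dominating both can be counted, which proves (6).

**The margin.** Let $(u,v,w)$ be separated, and let $r$ be the scale with $r\le\rho(u,w)<2r$. Put
$$Q=F(u,v)-F(u,w)+\frac\mu2\big(H(v,w)-H(w,v)\big).$$

Suppose first that $r$ is active for $u$. With $x=(\rho(u,w)/r)^p\in[1,2^p)$, we have
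$$F^\circ(u,v)-F^\circ(u,w)\ge k_r(u,v)-k_r(u,w)\ge e^{-x}x\big(1-(1+\alpha)^{-p}\big)\ge\mu.$$
By (3) and (6), $Q\ge\mu-\mu/4-\mu/2=\mu/4$.

Suppose next that $r$ is calm for $u$, with center $c$. For $y\in\{v,w\}$, we have $\rho(y,c)\le3r$. The ball $B(y,\rho(y,c)/(4\varepsilon))$ therefore contains $c$ and lies inside $B(u,r/\varepsilon)$. So $c$ dominates both $v$ and $w$. Moreover,
$$\rho(c,w)-(1+\tfrac\alpha2)\rho(c,v)\ge\Big(1-\frac{1+\alpha/2}{1+\alpha}\Big)\rho(u,w)-3\varepsilon r\ge\Big(\frac\alpha4-3\varepsilon\Big)r>0.$$
By (6), $H(v,w)=1$ and $H(w,v)=0$. Since $F^\circ(u,v)\ge F^\circ(u,w)$, inequality (3) gives $Q\ge\mu/4$ again.

**Normalization.** By (4) and the bound on $H$, both $F$ and $\mu H/2$ have factorization norm at most $\Gamma=C_p\kappa\lambda\ln^2n$. Rescale their factors to have norm at most $1$, and pad each with a private coordinate to reach norm $1$. This gives unit vectors with
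$$e_{u_1}^Te_{v_2}=\frac{F(u,v)}{\Gamma},\qquad e_{v_3}^Te_{w_4}=\frac{\mu H(v,w)}{2\Gamma}.$$
By the identity in Section 3.2,
$$\mathrm{Tr}(E^TL_{uvw}E)-\mathrm{Tr}(E^TL_{uwv}E)=-\frac{2Q}{\Gamma}\le-\frac{\mu}{2\Gamma}\le-\frac{c_p\,\alpha}{\kappa\lambda\ln^2n}.$$
This completes the proof. ∎
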